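# Exact Minimax Rates for the Fractal Indices of Bivariate Gaussian Processes: The Gain from Cross-Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fractal indices $\alpha_{11},\alpha_{22}$ of a bivariate Gaussian process are usually estimated one component at a time. Zhou and Xiao showed that cross-dependence enters the joint limit law of such estimators only when the cross index satisfies $2\alpha_{12}=\alpha_{11}+\alpha_{22}$.

We find the exact local minimax rates, near a nondegenerate stationary model with even cross-covariance and indices in $(0,2)$, for equispaced data on $[0,1]$. We treat all remainder exponents, both with and without a bound on four derivatives of the remainders. If the identity above is not imposed, separate estimation is rate optimal. If it is imposed, the slower marginal rate can improve by a power of $n$, and we determine that power. Without the derivative bound, the optimal rate has several new regimes. In two of them the usual cross-variation estimator is suboptimal, and an estimator that clips one component is optimal.

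## 1. Introduction

The fractal index of a Gaussian process is the exponent of the leading singular term of its covariance at the origin. Kent and Wood [8] and Istas and Lang [7] estimated it from quadratic variations of increments. Lang and Roueff [9] studied real-valued processes whose variogram has a remainder of relative order $|t|^\beta$. They proved that no estimator based on $n$ equispaced observations beats the rate $n^{-\min(\beta,1/2)}$, and they attained this rate for sufficiently smooth remainders. For parametric real-valued fields, Castruccio [4] recently gave a general efficiency theory.

For vector-valued processes, Amblard and Coeurjolly [1] included cross-variations in their estimators for multivariate fractional Brownian motion. Lobato [10] showed that joint estimation lowers the asymptotic variance of memory parameters. Zhou and Xiao [15] derived the joint asymptotics of increment-based estimators in a semiparametric bivariate model. In these works, cross-dependence changes limiting covariances but not rates. We ask when it changes the best possible rate.

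Let $\mathbf X=(X_1,X_2)^\top$ be a centered stationary Gaussian process on $\mathbb R$, observed at $1/n,\dots,1$. Suppose that its covariances satisfy $C_{12}=C_{21}$ and
$$C_{ij}(t)=C_{ij}(0)-c_{ij}|t|^{\alpha_{ij}}+R_{ij}(t),\qquad R_{ij}(t)=O(|t|^{\alpha_{ij}+\beta_{ij}}),\tag{1.1}$$
where $\alpha_{ij}\in(0,2)$, $c_{ij},\beta_{ij}>0$, and
$$2\alpha_{12}>\alpha_{11}+\alpha_{22},\qquad\text{or}\qquad 2\alpha_{12}=\alpha_{11}+\alpha_{22}\ \text{ and }\ c_{12}^2<c_{11}c_{22}.\tag{1.2}$$
In the second case we call the model *balanced*. Up to the normalization of $c_{12}$, the sign of $X_2$ and the restriction $\alpha_{12}<2$, this is Condition (A3) of [15]. Under a further Condition (A2) on fourth derivatives, Zhou and Xiao bounded the mean square error of their estimator of $\alpha_{ii}$ by $O(n^{-1}+n^{-2\beta_{ii}})$.

We attach an explicit exponent $\gamma_{ij}$ to each entry of the covariance, and work in neighborhoods of a nondegenerate model. When only (1.2) is assumed, the minimax rate for $\alpha_{ii}$ is $n^{-\gamma_{ii}}$ (Theorem 3.1). For smooth remainders this benchmark is essentially the result of [9]. Our main result, Theorem 3.2, says that over balanced models the smallest of $\gamma_{11},\gamma_{12},\gamma_{22}$ is replaced by their median, and that no further gain is possible. Most of the work concerns the case without (A2), in which $\gamma_{12}$ depends on all three entries.

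Several tools are borrowed. Changing an index while fixing the spectrum at one frequency is familiar from lower bounds for memory parameters [5]. Our spectral measures use Weil's bound [13], in the spirit of constructions for Turán's power sum problem [2, 11]. The clipped estimator rests on Bussgang's identity [3], and its variance formula is a case of the isometry for Skorokhod integrals.

Two questions remain open: the rates under intermediate smoothness of the remainders, and adaptation to unknown $\beta_{ij}$.

Section 2 defines the estimators, Section 3 states the results, and Section 4 treats an example. The proofs are in Section 5 and the Appendix.

We write $\hat f(\omega)=(2\pi)^{-1}\int f(t)e^{-\mathrm it\omega}dt$, and define $\kappa(\alpha)$ by
$$|t|^\alpha=\kappa(\alpha)\int_{\mathbb R}(1-\cos t\lambda)|\lambda|^{-1-\alpha}d\lambda.$$
We fix an even $C^\infty$ function $\phi$ with values in $[0,1]$, equal to $1$ on $[-\frac12,\frac12]$ and supported in $[-1,1]$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. Constants in $\lesssim$ and $\asymp$ are uniform in large $n$ and over the class considered.

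## 2. The estimators

### 2.1. Increment-based estimators

For $u=1,2$, put
$$Y_i^u(t)=X_i\Big(\frac{t-u}n\Big)-2X_i\Big(\frac tn\Big)+X_i\Big(\frac{t+u}n\Big),\qquad \bar Z_{ij}^u=\frac1{n-4}\sum_{t=3}^{n-2}Y_i^u(t)Y_j^u(t).$$
Let $\hat\alpha_{ij}$ be $\log_2(\bar Z^2_{ij}/\bar Z^1_{ij})$ truncated to $[0,2]$, or $0$ if the ratio is not positive. For $i=j$ this is the estimator of [8, 15] with two dilations.

### 2.2. A clipped estimator of the cross index

The next estimator splits the data into narrow frequency bands and damps those in which $X_2$ is large. Let $x_0>0$ be a lower bound for $\alpha_{12}$, and set
$$g(\omega,x)=\big(2\sin(\omega/2)\big)^4\sum_{s\in\mathbb Z}|\omega+2\pi s|^{-1-x},\qquad x_0\le x\le2.$$
Then $\partial_x\ln g\le0$ for $\omega\in[1,3]$. The term $s=0$ dominates near the origin, so we can fix $\omega_*\in(0,\frac14)$ such that $\partial_x\ln g\ge1$ for $\omega\in[\omega_*,2\omega_*]$.

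Given $\nu\in(0,\frac12)$, let
$$M=\lceil n^{2\nu}\rceil,\qquad \omega_k=2\pi k/M,\qquad I_k=[\omega_k-1/M,\ \omega_k+1/M].$$
Let $\mathcal K_1$ and $\mathcal K_2$ consist of the $k$ with $I_k\subset[\omega_*,2\omega_*]$ and $I_k\subset[1,3]$, respectively. Let $\hat\tau$ be the integer power of $2$ with $\hat\tau^2\le\bar Z^1_{22}<4\hat\tau^2$, and define
$$\zeta_{i,k}(t)=\frac1{\hat\tau\sqrt M}\sum_{|m|\le n/4}\hat\phi(m/M)e^{-\mathrm im\omega_k}Y_i^1(t+m),\qquad G(z)=\frac z{1+|z|^2}.$$
Write $\operatorname{av}_t$ for the average over integers $t\in[n/3,2n/3]$, and put
$$W_k=\operatorname{av}_t\big(1+|\zeta_{2,k}(t)|^2\big)^{-2},\qquad N_u=\frac1M\sum_{k\in\mathcal K_u}\operatorname{av}_t\operatorname{Re}\Big[\overline{\zeta_{1,k}(t)}\,G(\zeta_{2,k}(t))\Big],$$
$$D_u(x)=\sum_{k\in\mathcal K_u}W_k\int\phi^2\big(M(\omega-\omega_k)\big)g(\omega,x)\,d\omega .$$
Since the weights $W_k$ are positive,
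$$\partial_x\ln\big(D_1(x)/D_2(x)\big)\ge1.\tag{2.1}$$
Let $\tilde\alpha_{12}(\nu)$ minimize $|\ln(D_1(x)/D_2(x))-\ln(N_1/N_2)|$ over $[x_0,2]$. If $N_1N_2\le0$, set it equal to $2$.

## 3. Minimax properties

### 3.1. The models and the exponents

Fix $\beta_{ij}>0$ and a reference covariance $\mathbf C^*$ satisfying (1.1) and (1.2), with parameters $\alpha^*_{ij},c^*_{ij},R^*_{ij}$. Put $a_{ij}=\alpha^*_{ij}+\beta_{ij}$ and
$$\|R_{ij}\|_r=\max_{0\le k\le r}\ \sup_{0<t\le1}t^{k-a_{ij}}|R_{ij}^{(k)}(t)|,\qquad r\in\{0,4\}.$$

**Condition (R).** Each $\|R^*_{ij}\|_4$ is finite. Moreover, $\mathbf C^*$ has a spectral density $\mathbf f^*$ such that, for some $c_0>0$ and $\varepsilon_0\in(0,1]$,
$$\mathbf f^*(\lambda)\succeq c_0\operatorname{diag}\big((1+|\lambda|)^{-1-\alpha^*_{ii}}\big)_{i=1,2}\quad\text{for all }\lambda,$$
$$f^*_{ij}(\lambda)=c^*_{ij}\kappa(\alpha^*_{ij})|\lambda|^{-1-\alpha^*_{ij}}\big(1+O(|\lambda|^{-\varepsilon_0})\big)\quad\text{as }|\lambda|\to\infty .$$

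Such references exist for all admissible indices and all $\beta_{ij}$ (Appendix A). Fix any $L>\max\|R^*_{ij}\|_4$. Let $\mathcal M_n^r$ be the set of covariances that have the form in (1.1), satisfy (1.2), and obey
$$|\alpha_{ij}-\alpha^*_{ij}|\le1/\ln n,\qquad c^*_{ij}/2\le c_{ij}\le2c^*_{ij},\qquad\|R_{ij}\|_r\le L.$$
Let $\mathcal B_n^r$ be its balanced part. The case $r=0$ assumes only (A3), and $r=4$ adds a quantitative form of (A2). In Section 2.2 we take $x_0=\alpha^*_{12}/2$.

A parameter $\vartheta$ has *minimax exponent* $\gamma$ over a class if
$$\inf_{\hat\vartheta}\ \sup\ \mathrm E(\hat\vartheta-\vartheta)^2\asymp n^{-2\gamma}.$$
The supremum is over the class, and the infimum is over all estimators based on both components.

For $r=4$, define
$$\gamma_{ij}=\min(\beta_{ij},1/2).\tag{3.1}$$
For $r=0$, define
$$\gamma_{ii}=\frac{\beta_{ii}}{1+2a_{ii}}.\tag{3.2}$$
In both cases, **label the components so that $\gamma_{11}\ge\gamma_{22}$**. For $r=0$, define also
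$$\gamma_{12}=\min\{\beta_{12},\ \max(\gamma',\gamma'',\gamma''')\},\tag{3.3}$$
where
$$\gamma'=\frac{\beta_{11}+\gamma_{22}}{2+2a_{11}},\qquad\gamma''=\frac{\beta_{12}+(1+2a_{12})\beta_{11}}{1+(1+2a_{12})(2+2a_{11})},\qquad\gamma'''=\frac{\beta_{12}}{2+2a_{12}}.$$

### 3.2. Optimal rates

Throughout, Condition (R) holds and $r\in\{0,4\}$.

**Theorem 3.1 (Separate estimation).** *Over $\mathcal M_n^r$, the minimax exponent of $\alpha_{ii}$ is $\gamma_{ii}$, and $\hat\alpha_{ii}$ attains it.*

**Theorem 3.2 (Joint estimation).** *Let $\mathbf C^*$ be balanced. Over $\mathcal B_n^r$, the minimax exponents of $\alpha_{11}$, $\alpha_{12}$ and $\alpha_{22}$ are, respectively,*
$$\gamma_{11},\qquad\max(\gamma_{12},\gamma_{22}),\qquad\operatorname{median}(\gamma_{11},\gamma_{12},\gamma_{22}).$$

**Remark.** The rate for $\alpha_{22}$ improves strictly if and only if $\gamma_{11}>\gamma_{22}$ and $\beta_{12}>\gamma_{22}$. For $r=4$ it is $n^{-1/2}$ whenever $\beta_{11},\beta_{12}\ge\frac12$, however small $\beta_{22}$ is. Theorem 3.1 also holds at a balanced reference, so a uniform gain requires that balance be known.

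The next result shows that in the last two regimes of (3.3) the increment-based estimator is not optimal.

**Proposition 3.3 (Cross-variation).** *Let $\mathbf C^*$ be balanced and $r=0$. Then $\sup_{\mathcal B_n^0}\mathrm E(\hat\alpha_{12}-\alpha_{12})^2\gtrsim n^{-2\gamma'}$. If $\max(\gamma'',\gamma''')>\gamma'$, then $\gamma_{12}>\gamma'$, and $\tilde\alpha_{12}(\nu)$ attains the exponent $\gamma_{12}$ for a suitable $\nu$.*

One motivation of [15] was the Hausdorff dimension of the graph of $\mathbf X$ over $[0,1]$. Let $\alpha_-$ and $\alpha_+$ be the smaller and the larger of $\alpha_{11},\alpha_{22}$. By [14] and [15, (1.4)], this dimension is almost surely
$$\min\Big\{1+\frac{2-\alpha_-}{\alpha_+},\ 3-\frac{\alpha_-+\alpha_+}2\Big\}.$$

**Corollary 3.4 (Graph dimension).** *Let $\mathbf C^*$ be balanced. Over $\mathcal B_n^r$, the minimax exponent of the graph dimension is $\max(\gamma_{12},\gamma_{22})$ if $\alpha^*_{12}<1$, and $\operatorname{median}(\gamma_{11},\gamma_{12},\gamma_{22})$ if $\alpha^*_{12}>1$.*

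## 4. An example: neighborhoods of bivariate Matérn processes

Let $\mathbf C^*$ be a bivariate Matérn covariance [6] with smoothness parameters $\alpha^*_{ij}/2\in(0,1)$, positive correlation, and coherence bounded away from $1$. Each entry has the form $h_1(t^2)-|t|^{\alpha^*_{ij}}h_2(t^2)$ with $h_1,h_2$ entire. Its spectral density is a multiple of $(\text{const}+\lambda^2)^{-(1+\alpha^*_{ij})/2}$. Hence Condition (R) holds with $a_{ij}=2$.

The table gives the minimax exponent of $\alpha_{22}$ near two balanced models. The first is the one simulated in [15]. The rates concern the semiparametric neighborhoods, not the Matérn family itself.

| $(\alpha^*_{11},\alpha^*_{22})$ | $r$ | over $\mathcal M^r_n$ | over $\mathcal B^r_n$ |
|---|---|---|---|
| $(0.4,\,1.4)$ | 4 | $1/2$ | $1/2$ |
| $(0.4,\,1.4)$ | 0 | $0.12$ | $91/310\approx0.294$ |
| $(0.4,\,1.8)$ | 4 | $0.2$ | $1/2$ |
| $(0.4,\,1.8)$ | 0 | $0.04$ | $89/310\approx0.287$ |

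In both rows with $r=0$, the last entry equals $\gamma''$ and exceeds $\gamma'$.

## 5. Proof of the main results

Define
$$q(\nu)=\max\Big\{\nu,\ \frac{\beta_{11}+\nu}{2+2a_{11}}\Big\},\qquad b(\nu)=\beta_{12}-\nu(1+2a_{12}).$$
The theorems follow from three lemmas, which are proved at the end of this section.

**Lemma 5.1.** *Over $\mathcal M_n^r$, $\mathrm E(\hat\alpha_{ii}-\alpha_{ii})^2\lesssim n^{-2\gamma_{ii}}$. Over $\mathcal B_n^r$,*
$$\mathrm E(\hat\alpha_{12}-\alpha_{12})^2\lesssim n^{-2\beta_{12}}+\begin{cases}n^{-1},&r=4,\\ n^{-2\gamma'},&r=0.\end{cases}$$

**Lemma 5.2.** *For $\nu\in(0,\frac12)$, over $\mathcal B_n^0$,*
$$\mathrm E(\tilde\alpha_{12}(\nu)-\alpha_{12})^2\lesssim n^{-2q(\nu)}+n^{-2b(\nu)}.$$

**Lemma 5.3.** *Let $\gamma>0$ and $0<\nu\le q_1,q_2\le\frac12$, with $\nu=\frac12$ if $r=4$. Let $v=(v_{11},v_{12},v_{22})$ satisfy $2v_{12}\ge v_{11}+v_{22}$, with $v_{12}=0$ unless $\mathbf C^*$ is balanced. Assume*

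*(a) $2q_i(1+a_{ii})\ge\beta_{ii}+\nu$ for $i=1,2$.*

*Assume also that each entry with $v_{ij}\ne0$ satisfies at least one of*

*(b1) $\gamma\ge\beta_{ij}$;*

*(b2) $\gamma\ge q_i+q_j-\nu$ and $\gamma\ge\beta_{ij}-\nu(1+2a_{ij})$.*

*Then there is $\varepsilon>0$ such that, for large $n$, $\mathcal M_n^r$ contains two covariances, with indices $\alpha^*_{ij}$ and $\alpha^*_{ij}+\varepsilon^2n^{-\gamma}v_{ij}$, under which the laws of the data are within total variation distance $\frac12$.*

### Proof of Theorems 3.1 and 3.2

For $r=0$, let $\nu_0$ be the real root of $q(\nu)=b(\nu)$. Intersecting the decreasing line $b$ with the two increasing lines that define $q$ gives
$$q(\nu_0)=\max(\gamma'',\gamma'''),\qquad\nu_0\le\gamma'''<\tfrac12.$$
Also $q(\gamma_{22})=\gamma'$, because $\gamma_{22}\le\gamma_{11}$. With $\bar\nu=\max(\nu_0,\gamma_{22})$, we therefore have
$$\gamma_{12}=\min\{\beta_{12},q(\bar\nu)\}.$$

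*Upper bounds.* Lemma 5.1 gives the exponent $\gamma_{ii}$ for $\alpha_{ii}$. It gives $\gamma_{12}$ for $\alpha_{12}$ if $r=4$, or if $r=0$ and $\nu_0\le\gamma_{22}$. In the remaining case,
$$\gamma'<q(\nu_0)=b(\nu_0)=\gamma_{12}<\beta_{12},\tag{5.1}$$
and Lemma 5.2 applies with $\nu=\nu_0$. In a balanced model each index is a linear combination of the other two. It can therefore also be estimated with the smaller of their two exponents. This gives all the upper bounds.

*Lower bounds.* If a parameter differs by $\Delta$ between the two covariances of Lemma 5.3, every estimator has mean square error at least $\Delta^2/16$ under one of them. For $r=0$ we apply the lemma as follows.

| $v$ | $\gamma$ | $\nu$ | $q_1$ | $q_2$ |
|---|---|---|---|---|
| $(-1,0,0)$ or $(-1,0,1)$ | $\gamma_{11}$ | $\gamma_{11}$ | $\gamma_{11}$ | $\gamma_{11}$ |
| $(0,0,-1)$ | $\gamma_{22}$ | $\gamma_{22}$ | $1/2$ | $\gamma_{22}$ |
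| $(0,1,2)$, if $\gamma_{12}=\beta_{12}$ | $\max(\gamma_{12},\gamma_{22})$ | $\gamma_{22}$ | $1/2$ | $\gamma_{22}$ |
| $(0,1,2)$, otherwise | $\max(\gamma_{12},\gamma_{22})=q(\bar\nu)$ | $\bar\nu$ | $q(\bar\nu)$ | $\bar\nu$ |

Condition (a) holds when $q_i=\frac12$, when $q_i=\nu\ge\gamma_{ii}$, and, for $i=1$, when $q_1=q(\nu)$. Each perturbed diagonal entry has $\gamma\ge q_i=\nu\ge\gamma_{ii}$, so it satisfies (b2). The cross entry satisfies (b1) in the third row. It satisfies (b2) in the fourth, since $q(\bar\nu)\ge b(\bar\nu)$.

For $r=4$, use the same directions with $\nu=q_1=q_2=\frac12$. Take $\gamma$ to be the largest $\gamma_{ij}$ among the perturbed entries. Each of them then satisfies (b1) or (b2), by (3.1).

The directions $(-1,0,0)$ and $(0,0,-1)$ prove Theorem 3.1. The other two preserve balance. The direction $(-1,0,1)$ bounds the exponents of $\alpha_{11}$ and $\alpha_{22}$ by $\gamma_{11}$. The direction $(0,1,2)$ bounds those of $\alpha_{12}$ and $\alpha_{22}$ by $\max(\gamma_{12},\gamma_{22})$. The smaller of these two bounds is the median. ∎

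### Proof of Corollary 3.4

If $\alpha^*_{12}<1$, the dimension is $3-\alpha_{12}$ throughout $\mathcal B_n^r$ for large $n$, and Theorem 3.2 applies.

If $\alpha^*_{12}>1$, the dimension is the Lipschitz function $1+(2-\alpha_-)/\alpha_+$, so plugging in attains the median. Its one-sided derivative along $(0,1,2)$ is negative. Along $(-1,0,1)$ it is $\pm(\alpha_-+\alpha_+-2)/\alpha_+^2\ne0$. Hence both lower bounds above apply. ∎

### Proof of Lemma 5.1

Fix $u$, and let $y_i=n^{\alpha_{ii}/2}Y_i^u$ and $\sigma_{ij}(h)=\mathrm E\,y_i(0)y_j(h)$. Cross entries are considered only for balanced models. Then $\sigma_{ij}=\sigma^0_{ij}+\sigma^R_{ij}$, where the two terms are the central fourth differences, with step $u$, of $-c_{ij}|h|^{\alpha_{ij}}$ and $n^{\alpha_{ij}}R_{ij}(h/n)$. Since $n^{\alpha_{ij}}\asymp n^{\alpha^*_{ij}}$,
$$|\sigma^0_{ij}(h)|\lesssim(1+|h|)^{-2},\qquad|\sigma^R_{ij}(h)|\lesssim n^{-\beta_{ij}}(1+|h|)^{a_{ij}}\qquad(h\in\mathbb Z).\tag{5.2}$$
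For $|h|>n-4$, the second bound holds simply because $\sigma_{ij}$ is bounded.

We have $\sigma^0_{ij}(0)=c_{ij}(8-2^{\alpha_{ij}+1})u^{\alpha_{ij}}\asymp1$. Because $\hat\alpha_{ij}$ is truncated, its error is at most a constant times the sum over $u$ of $|n^{\alpha_{ij}}\bar Z^u_{ij}-\sigma^0_{ij}(0)|$. Each of these terms has bias $O(n^{-\beta_{ij}})$, so it remains to bound variances.

Let $S^{ij}_K=\sum_{t=1}^Ky_i(t)y_j(t)$, and let $\Sigma^K_{ij}=(\sigma_{ij}(s-t))_{s,t\le K}$. Then
$$\operatorname{Var}S_K^{ij}=\operatorname{tr}(\Sigma^K_{ii}\Sigma^K_{jj})+\operatorname{tr}\big((\Sigma^K_{ij})^2\big)\le2\operatorname{tr}(\Sigma^K_{ii}\Sigma^K_{jj}).\tag{5.3}$$
The inequality is Cauchy–Schwarz for $\langle y_i,y_j'\rangle$ and $\langle y_j,y_i'\rangle$, where $y'$ is an independent copy of $y$. Splitting a sum into blocks and using Minkowski's inequality gives
$$\operatorname{Var}S^{ij}_{K_1}\le4(K_1/K)^2\max_{K'\le K}\operatorname{Var}S^{ij}_{K'}\qquad(K_1\ge K).\tag{5.4}$$

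If $r=4$, then for $|h|\le n-5$,
$$|\sigma^R_{ii}(h)|\lesssim n^{-\beta_{ii}}(1+|h|)^{a_{ii}-4}\lesssim(1+|h|)^{-2}.$$
So (5.3) gives $\operatorname{Var}S^{ij}_{n-4}\lesssim n$, as required.

Let $r=0$ and $K=\lceil n^{2\gamma_{ii}}\rceil$. For $K'\le K$, (5.2) gives $\operatorname{Var}S^{ii}_{K'}\lesssim K+n^{-2\beta_{ii}}K^{2+2a_{ii}}\lesssim K$. By (5.4),
$$2\|\Sigma_{ii}^{K_1}\|_F^2=\operatorname{Var}S^{ii}_{K_1}\lesssim K_1^2n^{-2\gamma_{ii}}\qquad(K_1\ge n^{2\gamma_{ii}}).\tag{5.5}$$
This settles the diagonal entries.

For the cross entry, take $K=\lceil n^{2\gamma'}\rceil\ge n^{2\gamma_{22}}$. The part of $\Sigma_{11}^{K'}$ coming from $\sigma^0_{11}$ has bounded operator norm. Thus (5.2) and (5.5) give, for $K'\le K$,
$$\operatorname{tr}(\Sigma^{K'}_{11}\Sigma^{K'}_{22})\lesssim K+n^{-\beta_{11}}K^{1+a_{11}}\|\Sigma^K_{22}\|_F\lesssim K+n^{-\beta_{11}-\gamma_{22}}K^{2+a_{11}}\lesssim K.$$
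Now (5.3) and (5.4) give $\operatorname{Var}S^{12}_{n-4}\lesssim n^{2-2\gamma'}$. ∎

### Proof of Lemma 5.2

We keep the notation above, with $u=1$ in the definition of $y_i$. Let $F_{ij}$ be the spectral measure of $\sigma_{ij}$ on $(-\pi,\pi]$. We use the large sieve inequality [12]: if $P(\omega)=\sum x_he^{\mathrm ih\omega}$ has $K$ consecutive frequencies and the points $\theta_j$ are $\Delta$-separated modulo $2\pi$, then
$$\sum_j|P(\theta_j)|^2\le(K+2\pi/\Delta)\sum_h|x_h|^2.\tag{5.6}$$

*Step 1: reductions.* Moments of Gaussian quadratic forms are equivalent. So by (5.5), outside an event of probability $O(n^{-2})$, $\hat\tau$ takes one of at most three deterministic values, each of order $n^{-\alpha_{22}/2}$. It suffices to treat each value separately.

Rescaling $X_1$ does not change the estimator. We may therefore replace $Y_i^1/\hat\tau$ by $y_i$, after absorbing a factor of order one into $y_2$. Then $\sigma^0_{12}$ has spectral density $\theta g(\cdot,\alpha_{12})$ for some $\theta\asymp1$.

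The function $\hat\phi$ decays rapidly, $\nu<\frac12$, and both $G$ and $(1+|z|^2)^{-2}$ are bounded and Lipschitz. Extending the sum in $\zeta_{i,k}$ to all $m\in\mathbb Z$ therefore changes $N_u$ and $D_u(\alpha_{12})$ by $O(n^{-2})$ in $L^2$. We make this change when bounding these quantities.

The transfer function is now $\sqrt M\phi(M(\omega-\omega_k))$, which is supported in $I_k\subset(0,\pi)$. Hence the pairs $(\zeta_{1,k},\zeta_{2,k})$ are circular complex Gaussian processes, independent for different $k$, with
$$\Gamma_{ij,k}(s-t):=\mathrm E\,\zeta_{i,k}(s)\overline{\zeta_{j,k}(t)}=M\int e^{\mathrm i(s-t)\omega}\phi^2\big(M(\omega-\omega_k)\big)F_{ij}(d\omega).$$

Since $\sum_k\Gamma_{22,k}(0)\lesssim M$, Jensen's inequality gives $\sum_{k\in\mathcal K_u}\mathrm EW_k\gtrsim M$. By Hoeffding's inequality, $D_u(\alpha_{12})\gtrsim1$ outside an event of probability $O(n^{-2})$. In view of (2.1), it suffices to bound the second moment of
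$$N_u-\theta D_u(\alpha_{12})=\frac1M\sum_{k\in\mathcal K_u}\operatorname{Re}\operatorname{av}_tU_k(t)+\frac1M\sum_{k\in\mathcal K_u}b_kW_k.\tag{5.7}$$
Here, using $\partial_zG=(1+|z|^2)^{-2}$,
$$U_k(t)=\overline{\zeta_{1,k}(t)}\,G(\zeta_{2,k}(t))-\Gamma_{12,k}(0)\,\partial_zG(\zeta_{2,k}(t)),$$
$$b_k=\sum_h\sigma^R_{12}(h)\,\widehat{\phi^2}(h/M)\,e^{-\mathrm ih\omega_k}.$$

*Step 2: the bias.* Parseval's identity on $\mathbb Z/M\mathbb Z$ and (5.2) give
$$\frac1M\sum_{k=0}^{M-1}|b_k|^2\lesssim M\big(n^{-\beta_{12}}M^{a_{12}}\big)^2\asymp n^{-2b(\nu)}.$$
As $0<W_k\le1$, the last term of (5.7) is $O(n^{-b(\nu)})$.

*Step 3: the variance in one band.* Drop the index $k$, and write $G_t=G(\zeta_2(t))$. For a circular Gaussian vector $(z_j)$, integration by parts reads
$$\mathrm E[\bar z_0f]=\sum_j\mathrm E[\bar z_0z_j]\,\mathrm E\,\partial_{z_j}f,$$
and the conjugate formula also holds. One application gives $\mathrm EU(t)=0$. Apply the formula to $\overline{\zeta_1(t)}$ and then to $\zeta_1(s)$, and use $\partial_{\bar z}G=-G^2$. This gives
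$$\mathrm E\,U(t)\overline{U(s)}=\Gamma_{11}(s-t)\,\mathrm E\,G_t\overline{G_s}+\Gamma_{12}(s-t)^2\,\mathrm E\,G_t^2\overline{G_s^2}.\tag{5.8}$$

Let $\Gamma_{11}$ also denote the covariance matrix of $\zeta_1$ at the averaging times, and let $V=\Gamma_{22}(0)$. Since $|G|\le\frac12$, the first terms in (5.8) sum to $O(n\|\Gamma_{11}\|)$.

The second terms vanish if $V=0$. Otherwise $\zeta_2(t)$ has density at most $1/(\pi V)$, and $|G|^4$ is integrable on $\mathbb C$. Thus $\mathrm E|G_t|^4\lesssim1/V$. Also $\sum_t|\Gamma_{12}(s-t)|^2\le V\|\Gamma_{11}\|$, by Cauchy–Schwarz applied to $\zeta_2(s)$ and linear combinations of the $\zeta_1(t)$. The factors $V$ cancel, so
$$\mathrm E|\operatorname{av}_tU_k(t)|^2\lesssim\|\Gamma_{11,k}\|/n.\tag{5.9}$$

*Step 4: summing over bands.* For an integer $Q\in[M,n]$, let
$$m_k=\sup_{\omega\in I_k}F_{11}\big([\omega-1/Q,\ \omega+1/Q]\big).$$
Cover $I_k$ by consecutive intervals of length $1/n$, and apply (5.6) to the even and the odd ones separately. This gives $\|\Gamma_{11,k}\|\lesssim nMm_k$. By independence and (5.9), the first term on the right of (5.7) has variance $\lesssim M^{-1}\sum_km_k$.

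With $Q=M$ we have $\sum_km_k\le\sigma_{11}(0)$, so this variance is $O(n^{-2\nu})$. This suffices if $q(\nu)=\nu$.

Otherwise take $Q=\lceil n^{2q(\nu)}\rceil$. Positivity of the Fejér kernel and (5.2) give
$$m_k\lesssim\frac1Q\Big(1+\sup_{I_k}|P_Q|\Big),\qquad P_Q(\omega)=\sum_{|h|<Q}\Big(1-\frac{|h|}Q\Big)\sigma^R_{11}(h)e^{-\mathrm ih\omega}.$$
The $I_k$ are $1/M$-separated, so (5.6) gives $\sum_k\sup_{I_k}|P_Q|^2\lesssim n^{-2\beta_{11}}Q^{2+2a_{11}}$. By Cauchy–Schwarz,
$$\frac1M\sum_km_k\lesssim\frac1Q+M^{-1/2}n^{-\beta_{11}}Q^{a_{11}}\asymp n^{-2q(\nu)}.\qquad∎$$

### Proof of Lemma 5.3

Part of the change of indices is placed at lags below $1/n$, where the grid cannot see it. The rest is either left in the remainder, under (b1), or carried by sparse spectral lines, under (b2). The lines come from the following lemma, proved in Appendix B.

**Lemma 5.4.** *Let $d\ge2$ be an integer and $p>d$ a prime. There is a countable family of real numbers $\xi$, with weights $A_\xi,A'_\xi>0$, such that $\rho(m)=\sum_\xi A_\xi\cos m\xi$ and $\rho'(m)=\sum_\xi A'_\xi\cos m\xi$ have the following properties. The constants depend only on $d$.*

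*(i) Both equal $1$ at $0$, vanish for $0<|m|<p/2$, and are $O(p^{-1/2})$ for $0<|m|<p^d$.*

*(ii) $\sum_\xi(A'_\xi/A_\xi)^2\lesssim p$.*

*(iii) $|\sum_m\rho(m)\phi(m/Q)e^{\mathrm im\omega}|\lesssim Q/p$ for all $\omega$ and all $Q\ge p$.*

Below, implied constants do not depend on $\varepsilon\in(0,1)$. We choose $\varepsilon$ small first and then $n$ large.

*Step 1: decomposing the change of indices.* Define the integer $J$ by $n\le2^J<2n$, and put
$$\delta_{ij}=\varepsilon^2n^{-\gamma}v_{ij},\qquad\alpha_{ij}=\alpha^*_{ij}+\delta_{ij},\qquad c_{ij}=c^*_{ij}2^{J\delta_{ij}}.$$
For large $n$, these satisfy (1.2) and the parameter constraints of $\mathcal M_n^r$. Let
$$\Pi_{ij}(t)=c^*_{ij}|t|^{\alpha^*_{ij}}-c_{ij}|t|^{\alpha_{ij}},\qquad\Pi^\circ_{ij}(t)=\Pi_{ij}(t)\phi(2^Jt).$$
Then $\Pi^\circ_{ij}$ vanishes on $n^{-1}\mathbb Z$. For $|t|\le1$,
$$\Pi_{ij}(t)=\Pi_{ij}^\circ(t)+\sum_{l=0}^J2^{-l\alpha^*_{ij}}\chi_{ijl}(2^lt),\tag{5.10}$$
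where
$$\chi_{ijl}(x)=c^*_{ij}|x|^{\alpha^*_{ij}}\big(1-|2^{J-l}x|^{\delta_{ij}}\big)\big(\phi(x/2)-\phi(x)\big).$$
These functions are supported in $\frac12\le|x|\le2$. Since $J\delta_{ij}\to0$,
$$\max_{k\le9}\|\chi_{ijl}^{(k)}\|_\infty\lesssim\varepsilon^2(1+J-l)2^{-J\gamma}\lesssim\varepsilon^22^{-l\gamma}.\tag{5.11}$$

*Step 2: the two covariances.* Fix an integer $d\ge\max(2,1/(2\nu))$. Choose primes $p_l\asymp2^{2\nu l}$ with $p_l\ge(d+8)2^{2\nu l}$, and take $\rho_l,\rho_l'$ from Lemma 5.4. Put
$$\mu_{il}=2^{-2(q_i-\nu)l},\qquad Q_{il}=p_l/\mu_{il}.$$
Let $B=(\phi*\phi)B_0$, where $\hat B_0(\omega)=(1+\omega^2)^{-4}$. Then $B$ is even and supported in $[-2,2]$, and $\hat B(\omega)\asymp(1+|\omega|)^{-8}$.

Let $\mathbf H$ be diagonal, with
$$H_{ii}(t)=\varepsilon\sum_{l=0}^J\mu_{il}2^{-l\alpha^*_{ii}}\sum_{m\in\mathbb Z}\rho_l(m)B(2^lt-m).$$
Define $\mathbf P$ in the same way, with $\rho_l(m)\phi(m/Q_{il})$ in place of $\rho_l(m)$. For entries satisfying (b2), let
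$$H'_{ij}(t)=\sum_{l=0}^J2^{-l\alpha^*_{ij}}\sum_{m\in\mathbb Z}\rho'_l(m)\chi_{ijl}(2^lt-m),$$
and let $H'_{ij}=0$ for the other entries. Set
$$\mathbf C^{(0)}=(\mathbf C^*-\mathbf P)+\mathbf H,\qquad\mathbf C^{(1)}=(\mathbf C^*-\mathbf P+\boldsymbol\Pi^\circ)+(\mathbf H+\mathbf H').\tag{5.12}$$

*Step 3: the remainders.* We expand $\mathbf C^{(0)}$ with the parameters $(\alpha^*_{ij},c^*_{ij})$ and $\mathbf C^{(1)}$ with $(\alpha_{ij},c_{ij})$. By (5.10), on $[-1,1]$ their remainders differ from $R^*_{ij}$ by terms of three kinds. Only $|m|\le2^l+2<p_l^d$ contributes there, so Lemma 5.4(i) applies.

1. The level-$l$ term of $H_{ii}-P_{ii}$ vanishes for $|t|\le t_l:=2^{-l(1-2q_i)}$. Its size is $\lesssim\varepsilon2^{-l(\alpha^*_{ii}+2q_i-\nu)}$, which is at most $\varepsilon t_l^{a_{ii}}$ by (a). If $q_i<\frac12$, a geometric sum gives $|H_{ii}(t)-P_{ii}(t)|\lesssim\varepsilon|t|^{a_{ii}}$. If $q_i=\frac12$, the function vanishes on $[-1,1]$.

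2. Under (b2), the terms of $H'_{ij}$ with $m=0$ reproduce the sum in (5.10). The other level-$l$ terms vanish for $|t|\le t'_l:=2^{-l(1-2\nu)}$. Their size is $\lesssim\varepsilon^22^{-l(\alpha^*_{ij}+\gamma+\nu)}\le\varepsilon^2(t'_l)^{a_{ij}}$. They sum to $O(\varepsilon^2|t|^{a_{ij}})$ if $\nu<\frac12$, and vanish on $[-1,1]$ if $\nu=\frac12$.

3. If (b1) holds but (b2) does not, the sum in (5.10) is subtracted from the remainder. Its level-$l$ term is supported where $|t|\asymp2^{-l}$. By (5.11) and (b1), the sum has $\|\cdot\|_4$-norm $O(\varepsilon^2)$.

When $r=4$, only the third kind occurs. Hence all remainders have $\|\cdot\|_r$-norm at most $L$ once $\varepsilon$ is small.

*Step 4: the first summands in (5.12) are covariances.* By Lemma 5.4(iii),
$$|\hat P_{ii}(\lambda)|\lesssim\varepsilon\sum_{l\le J}\frac{2^{-l(1+\alpha^*_{ii})}}{(1+2^{-l}|\lambda|)^{8}}\lesssim\varepsilon(1+|\lambda|)^{-1-\alpha^*_{ii}}(1+2^{-J}|\lambda|)^{-5}.\tag{5.13}$$
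For small $\varepsilon$, the matrix $\mathbf f^*-\hat{\mathbf P}$ thus satisfies the lower bound in (R) with constant $c_0/2$.

Let $\varphi_\alpha(x)=|x|^\alpha\phi(x)$. Then
$$\hat\Pi^\circ_{ij}(\lambda)=c^*_{ij}2^{-J(1+\alpha^*_{ij})}\big(\hat\varphi_{\alpha^*_{ij}}-\hat\varphi_{\alpha_{ij}}\big)(2^{-J}\lambda).$$
The eighth derivative of $(1-\phi(x))|x|^\alpha$ is integrable. Hence, for $|\omega|\ge1$ and locally uniformly in $\alpha\in(0,2)$,
$$\hat\varphi_\alpha(\omega)=-\kappa(\alpha)|\omega|^{-1-\alpha}+O(|\omega|^{-8}).$$
Combine this with (R) and (5.13). For $K\ge1$ and $|\lambda|\ge K2^J$, the entries of $\mathbf f^*-\hat{\mathbf P}+\hat{\boldsymbol\Pi}^\circ$ equal
$$c_{ij}\kappa(\alpha_{ij})|\lambda|^{-1-\alpha_{ij}}\big(1+O(K^{-\varepsilon_0/2})\big).$$
The leading terms have squared coherence
$$\frac{c_{12}^2\kappa(\alpha_{12})^2}{c_{11}c_{22}\kappa(\alpha_{11})\kappa(\alpha_{22})}\,|\lambda|^{-(2\alpha_{12}-\alpha_{11}-\alpha_{22})}.$$
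If $\mathbf C^*$ is balanced, the power is at most $1$, and (R) shows that the prefactor has a limit below $1$. If it is not balanced, the expression tends to $0$ uniformly. So the matrix is positive definite on this range for a large fixed $K$.

On $|\lambda|\le K2^J$, we have $|\hat\Pi^\circ_{ij}(\lambda)|=o(1)(1+|\lambda|)^{-1-\alpha^*_{ij}}$ uniformly, because $\varphi_\alpha$ is $L^1$-continuous in $\alpha$. Since $2\alpha^*_{12}\ge\alpha^*_{11}+\alpha^*_{22}$, the matrix is positive definite there too.

Thus both first summands are covariances. They agree on $n^{-1}\mathbb Z$.

*Step 5: the second summands.* By Poisson summation, $\mathbf H$ and $\mathbf H'$ are absolutely convergent sums of matrix multiples of $\cos(2^l(\xi+2\pi s)t)$. Here $0\le l\le J$, $s\in\mathbb Z$, and $\xi$ runs over the family for $p_l$. The respective coefficients are
$$\Lambda=2\pi\varepsilon A_\xi\hat B(\xi+2\pi s)\operatorname{diag}\big(\mu_{il}2^{-l\alpha^*_{ii}}\big),\qquad\Lambda'_{ij}=2\pi A'_\xi\,\hat\chi_{ijl}(\xi+2\pi s)\,2^{-l\alpha^*_{ij}},\tag{5.14}$$
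with $\Lambda'_{ij}=0$ unless (b2) holds.

Let $\Theta=\Lambda^{-1/2}\Lambda'\Lambda^{-1/2}$. An off-diagonal entry occurs only when $\mathbf C^*$ is balanced, so the powers $2^{-l\alpha^*}$ cancel in $\Theta$. By (5.11),
$$|\hat\chi_{ijl}(\omega)|/\hat B(\omega)\lesssim\varepsilon^2(1+J-l)2^{-J\gamma}(1+|\omega|)^{-1}.$$
Under (b2), $p_l/(\mu_{il}\mu_{jl})\asymp2^{2l(q_i+q_j-\nu)}\le2^{2l\gamma}$. Lemma 5.4(ii) now yields
$$\sum_{l,\xi,s}\|\Theta\|_F^2\lesssim\varepsilon^2\sum_{l\le J}(1+J-l)^22^{-2(J-l)\gamma}\lesssim\varepsilon^2.$$
For small $\varepsilon$, every $\|\Theta\|\le\frac12$. Hence $\mathbf H$ and $\mathbf H+\mathbf H'$ are covariances, and $\mathbf C^{(0)},\mathbf C^{(1)}\in\mathcal M_n^r$.

Realize the term of frequency $\lambda$ as $\mathbf U\cos\lambda t+\mathbf V\sin\lambda t$. Here $\mathbf U,\mathbf V$ are independent centered Gaussian vectors, with covariance $\Lambda$ under $\mathbf C^{(0)}$ and $\Lambda+\Lambda'$ under $\mathbf C^{(1)}$. The Kullback–Leibler divergence for one such pair is
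$$\operatorname{tr}\Theta-\ln\det(I+\Theta)\le\|\Theta\|_F^2.$$
The data are a fixed function of all these pairs, plus an independent vector whose law is the same in both cases by Step 4. The divergence between the two laws of the data is therefore $O(\varepsilon^2)$. Pinsker's inequality completes the proof. ∎

## 6. Appendix

### A. Existence of reference covariances

Fix $\alpha\in(0,2)$ and an integer $k_0\ge1$. Let $f(\lambda)=\kappa(\alpha)|\lambda|^{-1-\alpha}$, and for $\eta\in(0,1)$ put
$$f_\eta(\lambda)=f(\max(|\lambda|,\eta)),\qquad m_k=\int\lambda^{2k}(f-f_\eta)\,d\lambda.$$
Choose bounded even functions $\psi_k$, supported in $1\le|\lambda|\le2$, such that $\int\lambda^{2k'}\psi_k\,d\lambda=\mathbf 1_{k=k'}$ for $1\le k,k'\le k_0$. Put $f_{[\alpha]}=f_\eta+\sum_km_k\psi_k$.

Since $m_k\to0$ as $\eta\to0$, we have $f_{[\alpha]}(\lambda)\asymp(1+|\lambda|)^{-1-\alpha}$ for a small fixed $\eta$. The remainder of the corresponding covariance is $\int(1-\cos t\lambda)(f-f_{[\alpha]})\,d\lambda$. This function is entire and is $O(t^{2k_0+2})$ at the origin.

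Suppose that $2\alpha^*_{12}\ge\alpha^*_{11}+\alpha^*_{22}$. Then $f^*_{ij}=c^*_{ij}f_{[\alpha^*_{ij}]}$ satisfies (1.2) and (R), provided $k_0$ is large, $c^*_{11}=c^*_{22}=1$, and $c^*_{12}>0$ is small. ∎

### B. Proof of Lemma 5.4

Let
$$w_0(x)=\frac14\Big(\frac{\sin(\pi x/4)}{\pi x/4}\Big)^2,\qquad w_1=\frac{w_0^2}{\int w_0^2}.$$
Both are probability densities. Their transforms $\tilde w(z)=\int w(x)e^{-2\pi\mathrm ixz}dx$ vanish for $|z|\ge\frac12$.

Index the family by $k\in\{0,\dots,p-1\}$ and by integers $y_j\equiv k^j\pmod p$, $2\le j\le d$. Set
$$\xi=2\pi\Big(\frac kp+\sum_{j=2}^d\frac{y_j}{p^j}\Big),\qquad A_\xi=\frac1p\prod_{j=2}^dw_0(y_j/p),\qquad A'_\xi=\frac1p\prod_{j=2}^dw_1(y_j/p),$$
and omit the indices of zero weight. Since $w_1/w_0\lesssim(1+|x|)^{-2}$, property (ii) holds.

For (i), Poisson summation in each $y_j$ gives
$$\sum_\xi A_\xi e^{\mathrm im\xi}=\prod_{j=2}^d\tilde w_0\Big(m_j-\frac m{p^{j-1}}\Big)\cdot\frac1p\sum_{k=0}^{p-1}\exp\Big(\frac{2\pi\mathrm i}p\big(mk+m_2k^2+\dots+m_dk^d\big)\Big),$$
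where $m_j$ is the integer nearest to $m/p^{j-1}$. The same formula holds for $A'$ with $\tilde w_1$.

The value at $m=0$ is $1$. For $0<|m|<p/2$, all $m_j$ vanish, and the sum over $k$ is $0$.

Weil's theorem [13] bounds this sum by $(d-1)\sqrt p$ whenever the polynomial is nonconstant modulo $p$, since its degree is at most $d<p$. If it is constant, then $p\mid m$, so $m_2=m/p$. Then $p\mid m_2$ gives $p^2\mid m$, and by induction $p^d\mid m$. Taking real parts proves (i).

For (iii), consider the symmetric probability measure on the circle with Fourier coefficients $\rho$. By (i), every translate of the Fejér kernel of order $\lfloor p/2\rfloor$ has integral $1$ against it. Each arc of length $1/p$ therefore has mass $O(1/p)$. Also
$$\Big|\sum_m\phi(m/Q)e^{\mathrm imx}\Big|\lesssim Q(1+Q|x|)^{-2}\qquad(|x|\le\pi).$$
Summing this bound over the arcs gives (iii). ∎

### C. Proof of Proposition 3.3

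The second assertion follows from (5.1) and Lemma 5.2.

For the first, take $\mathbf C^{(0)}\in\mathcal B_n^0$ from (5.12), with $\nu=q_2=\gamma_{22}$ and $q_1=\gamma'$. Let
$$\Upsilon=n^{\alpha_{12}}\big(\bar Z^2_{12}-2^{\alpha_{12}}\bar Z^1_{12}\big).$$
Consider a spectral line of frequency $n\omega$, with amplitudes $\mathbf U,\mathbf V$. The coefficients of $U_1U_2$ and $V_1V_2$ in the quadratic form $\Upsilon$ add up to
$$n^{\alpha_{12}}\big(2\sin(\omega/2)\big)^4\Big[\big(2\cos(\omega/2)\big)^4-2^{\alpha_{12}}\Big].$$
This is $\gtrsim n^{\alpha_{12}}$ for $\omega\in[\frac18,\frac34]$.

In (5.14), take $l=J-3$ and $s=0$. Use the indices of Appendix B with $0\le y_j<p_l$ and $p_l/6\le k\le p_l/3$. This gives $\asymp p_l$ lines with $\omega\in[\frac18,\frac34]$ and $\Lambda_{ii}\asymp\mu_{il}n^{-\alpha_{ii}}/p_l$. The products $U_1U_2$ and $V_1V_2$ over all these lines are orthogonal, so Bessel's inequality gives
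$$\mathrm E\Upsilon^2\gtrsim\mu_{1l}\mu_{2l}/p_l\asymp n^{-2\gamma'}.$$

By the proof of Lemma 5.1, each $n^{\alpha_{12}}\bar Z^u_{12}$ converges in probability to its leading term. Hence $|\hat\alpha_{12}-\alpha_{12}|\asymp|\Upsilon|$ on an event whose probability tends to $1$. Since $\mathrm E\Upsilon^4\lesssim(\mathrm E\Upsilon^2)^2$, the complement of this event contributes $o(\mathrm E\Upsilon^2)$ to $\mathrm E\Upsilon^2$. The assertion follows. ∎
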